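# A Sharp Stiffness Threshold for Bounded Funnel Control of Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large an input is needed to keep the mean value of Langevin dynamics in a prescribed performance funnel, when the input moves a quadratic biasing potential of stiffness $a$. The potential energy is only assumed to be non-negative and $C^2$ with an $L$-Lipschitz gradient. For every $a<L/3$ and every funnel we construct, in a dimension depending on $a/L$, a smooth potential, an initial condition of finite variance and a bounded Lipschitz reference signal for which no bounded input achieves the objective. Along a sequence of horizons $T\to\infty$, the input must reach $\sqrt T$ up to a logarithmic factor. Matching upper bounds show that the constant $1/3$ and the exponent $1/2$ are optimal.

## 1. Introduction

In this paper we determine how stiff a biasing potential must be to guarantee that the mean value of Langevin dynamics can follow a reference signal with bounded input. The natural tool for this task is the funnel controller, a model-free high-gain feedback which goes back to [1]; see also [2]. Berger [3] applied it to the Ornstein–Uhlenbeck process, whose covariance does not depend on the input. Berger and Nüske [4] treated non-quadratic potentials with a saturated funnel controller. Their theorem needs growth conditions on the potential and several inequalities coupling the potential, the funnel, the reference and the initial condition. They leave the search for less restrictive conditions open.

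Exact tracking of the mean leads to a Fokker–Planck equation with a moment constraint, whose Lagrange multiplier is the input. In dimension one, for potentials which are convex at infinity, this multiplier is known to be bounded uniformly in time [5, 6]. Time-independent constraints in higher dimension are studied in [7]. One might expect boundedness in general, since the input acts on every coordinate and the biased potential grows quadratically. We know of no earlier counterexample.

Our main result, Theorem 6.1, provides one. Consider non-negative potentials with $L$-Lipschitz gradient and a bias of stiffness $a$. If $a<L/3$, then in sufficiently high dimension there is a tracking problem for which every successful input satisfies
$$\|u\|_{L^\infty(0,T)}\ge \sqrt T/(\log T)^{44}$$
along a sequence $T\to\infty$. This covers all open-loop controls and all feedbacks of the law of the state, even those which know the model. Conversely, short moment estimates show that the controller of [4] always succeeds with an input of order $\sqrt T$, and with a bounded input if $a>L/3$. Our potential violates the growth condition (A2) of [4]. For each large finite horizon, however, the same lower bound holds for a potential satisfying all the standing assumptions (A1)–(A3) of [4].

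The construction starts from Whitney's observation [8] that a function need not be constant on an arc of critical points; see [9] for the role of fractal arcs. We build two mirror-image valleys along Kahane's quasi-helix [10], using a quadratic inf-convolution as in [12]. They are almost flat, yet their height grows quadratically with the distance from the origin. Most of the mass stays near the origin, so tracking dictates the applied force. As in a rocked ratchet [13], this force carries two small packets of mass up the valleys. Their positions cancel in the mean, but both feel a large force in one further coordinate, which the input has to compensate.

Section 2 states the problem and Section 3 gives the upper bounds. The example is built in Section 4 and its dynamics are analyzed in Section 5. The main result is stated and proved in Section 6, and Section 7 lists what remains open.

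**Nomenclature.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the supremum norm of a function, $\mathbf e_1$ the first unit vector, and $r_+=\max\{r,0\}$. We write $x=(x_1,x')$ for $x\in\mathbb R^n$. $W^{1,\infty}$ denotes the bounded Lipschitz functions on $[0,\infty)$. The letters $C,c$ denote positive constants which may change from line to line.

## 2. Problem statement

### 2.1. System class

As in [4], we consider
$$dX_t=-\big(\nabla V(X_t)+A(X_t-u(t))\big)\,dt+\sqrt2\,dB_t,\qquad X_0=Z,\tag{1}$$
in $\mathbb R^d$, with output $y(t)=\mathbb E[X_t]$. Here $A$ is symmetric positive definite and $B$ is a standard Brownian motion. The initial condition $Z$ is *admissible*, that is, independent of $B$ with $\mathbb E\|Z\|^2<\infty$. An *input* is a deterministic, locally essentially bounded function $u$. Feedback of $y(t)$, or of the whole law of $X_t$, generates a deterministic signal.

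With $\tilde V(x)=V(x)+\frac12x^\top Ax$, the standing assumptions of [4] are:

- **(A1)** $V\in C^2$, $V\ge0$, and $\nabla V$ is Lipschitz with constant $L$.
- **(A2)** $\Delta\tilde V-\|\nabla\tilde V\|^2\le-c_1\tilde V+c_2$ for some $c_1,c_2>0$.
- **(A3)** $\|\nabla V\|\le c_3\tilde V+c_4$ for some $c_3,c_4>0$.

We assume only (A1). It implies $\|\nabla V\|^2\le2LV$, and hence (A3) with any $c_3>0$ and $c_4=L/(2c_3)$.

### 2.2. Control objective

Let $y_{\rm ref}\in W^{1,\infty}$, $e=y-y_{\rm ref}$, and $\psi\in\Psi:=\{\psi\in W^{1,\infty}\mid\inf\psi>0\}$. An input *tracks* on an interval if $\|e(t)\|<\psi(t)$ there. The controller of [4] is
$$u(t)=-\alpha\tanh\Big(\frac1{\psi(t)-\|e(t)\|}\Big)\,e(t),\qquad\alpha>0,\tag{2}$$
and it satisfies $\|u(t)\|\le\alpha\|\psi\|_\infty$. We ask how large a tracking input has to be.

## 3. Upper bounds on the input

The constant $1/3$ comes from the following inequality, which can also be deduced from the interpolation conditions in [14].

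**Lemma 3.1.** *Under (A1), $\;x^\top\nabla V(x)\ge-\frac L3\|x\|^2-\frac13x^\top\nabla V(0)-V(0)$ for all $x$.*

*Proof.* Put $s=x^\top\nabla V(x)$. Taylor's inequality gives
$$0\le V(\tfrac43x)\le V(x)+\tfrac13s+\tfrac L{18}\|x\|^2,$$
$$V(x)-\tfrac23s-\tfrac{2L}9\|x\|^2\le V(\tfrac13x)\le V(0)+\tfrac13x^\top\nabla V(0)+\tfrac L{18}\|x\|^2.$$
Eliminating $V(x)$ proves the claim. ∎

**Proposition 3.2.** *Assume (A1). Let $y_{\rm ref}\in W^{1,\infty}$, $\psi\in\Psi$, and let $Z$ be admissible with $\|e(0)\|<\psi(0)$. There is $\alpha_0>0$ such that:*

*(i) for all $T>0$ and $\alpha\ge\alpha_0\sqrt{1+T}$, the controller (2) tracks on $[0,T]$;*

*(ii) if $\lambda_{\min}(A)>L/3$, then (2) tracks on $[0,\infty)$ for all $\alpha\ge\alpha_0$.*

*Proof.* *Step 1: Existence.* Following [4], extend (2) by $u=-\alpha\psi e/\|e\|$ outside the funnel. The extension is Lipschitz in $e$, uniformly in $t$, so Picard iteration gives a unique global solution. Let $t^*\le\infty$ be the first time with $\|e\|=\psi$. Before $t^*$ we have $\|y\|\le\|\psi\|_\infty+\|y_{\rm ref}\|_\infty$. The constants below do not depend on $\alpha$.

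*Step 2: Moments before $t^*$.* With $\xi_t=\nabla\tilde V(X_t)-\mathbb E\nabla\tilde V(X_t)$, the process $\bar X=X-y$ solves $d\bar X_t=-\xi_t\,dt+\sqrt2\,dB_t$. Since $\|\nabla\tilde V(\bar X_t)-\nabla\tilde V(X_t)\|\le C$, Itô's formula yields
$$\tfrac{d}{dt}\mathbb E\tilde V(\bar X_t)\le-\mathbb E\|\xi_t\|^2+C\,\mathbb E\|\xi_t\|+C\le C.$$
Hence $\mathbb E\|X_t\|^2\le C(1+t)$. In case (ii), Lemma 3.1 gives $x^\top\nabla\tilde V(x)\ge c\|x\|^2-C$. Therefore
$$\tfrac d{dt}\mathbb E\|\bar X_t\|^2=2d-2\,\mathbb E\big[(X_t-y)^\top\nabla\tilde V(X_t)\big]\le C-c\,\mathbb E\|\bar X_t\|^2,$$
and $\mathbb E\|X_t\|^2\le C$.

*Step 3: The error.* We have $\dot e=-\mathbb E\nabla\tilde V(X_t)+Au-\dot y_{\rm ref}$, and the hyperbolic tangent in (2) is at least $\tanh(1/\|\psi\|_\infty)$. Thus, almost everywhere on the set where $t<t^*$ and $\|e\|\ge\frac12\inf\psi$,
$$\tfrac d{dt}\big(\psi-\|e\|\big)\ge c\alpha-C\sqrt{1+t}.$$
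In case (ii) the square root is absent. For large $\alpha_0$ the right-hand side is positive on the interval in question, so $\psi-\|e\|$ cannot reach zero there. ∎

## 4. Construction of the example

From now on $A=aI$ with $0<a<L/3$. For $r>0$, the process $\sqrt r\,X_{t/r}$ solves (1) with potential $V(\cdot/\sqrt r)$, input $\sqrt r\,u(\cdot/r)$ and constants $a/r$, $L/r$. We may therefore assume
$$4a<3<L+a,\qquad\text{and hence}\qquad a+\tfrac32<L.\tag{3}$$
Put $\bar\psi=\|\psi\|_\infty$ and $J(p)=3p/(3+p)$. Fix $\varepsilon\in(0,\frac1{200}]$ so small that
$$\theta:=1-10\varepsilon\quad\text{satisfies}\quad\beta:=J(\theta)>a.$$
Note that $0.72<\beta<0.75$.

The example has infinitely many levels $j\ge1$, with scales
$$S_j=\exp\sqrt{\ell_j},\qquad T_j=\ell_j^3S_j,\qquad\rho_j=\tfrac{\varepsilon}{20}\ell_j^6,\qquad\ell_{j+1}=S_j^2.\tag{4}$$
The real number $\ell_1$ is chosen last, and all statements below hold for every sufficiently large $\ell_1$. Constants $C,c$ may depend on $a,L,\bar\psi$, but not on $\ell_1$ or $j$. When $j$ is fixed we write $\ell=\ell_j$.

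### 4.1. Flat valleys

We use the following theorem of Kahane [10]; see also [11]. For every $\varepsilon>0$ there are an integer $n$ and a map $\Gamma:\mathbb R\to\mathbb R^{n-3}$ with $\Gamma(0)=0$ and
$$|s-t|\le\|\Gamma(s)-\Gamma(t)\|^2\le(1+\varepsilon)|s-t|\qquad\text{for all }s,t.\tag{5}$$
By the parallelogram law,
$$\|\Gamma(s)+\Gamma(t)\|^2\ge(1-\varepsilon)(s+t)\qquad\text{for }s,t\ge0.\tag{6}$$
For $s\in[\ell^{12},S_j]$ define
$$\Gamma_j(s)=\big(0,\ \Gamma(s),\ \ell^5\cos(s/\ell^3),\ \ell^5\sin(s/\ell^3)\big)\in\mathbb R^n,\qquad Q_j(s)=\Gamma_j(s)+[-25\ell,25\ell]^n.$$
A *pair of level $j$* is a pair $(k,s)$ with $s\in[\ell^{12},S_j]$ and $k\in Q_j(s)\cup-Q_j(s)$. By (5), every pair satisfies
$$(1-\varepsilon)s\le\|k\|^2\le(1+2\varepsilon)s.\tag{7}$$
Taking the supremum over the pairs of all levels, set
$$g(v)=\tfrac12\max\Big\{\theta\|v\|^2,\ \sup_{(k,s)}\big((1-2\varepsilon)s-\|v-k\|^2\big)\Big\},\qquad W(x)=\min_{v\in\mathbb R^n}\Big(g(v)+\tfrac32\|x-v\|^2\Big).\tag{8}$$

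**Lemma 4.1.**

*(i) The functions $W+\frac34\|\cdot\|^2$ and $\frac32\|\cdot\|^2-W$ are convex, and $\frac\beta2\|x\|^2\le W(x)\le\frac32\|x\|^2$. In particular $\nabla W$ is $3$-Lipschitz and $\nabla W(0)=0$.*

*(ii) $\nabla W(x)=\beta x$ unless $4\rho_j\le\|x\|\le4\sqrt{S_j}$ for some $j$.*

*(iii) If $\|x\|\le\rho_{j+1}$, there is $\mu=\mu(x)\in[-\frac32,\frac34]$ with*
$$|\partial_1W(x)-\mu x_1|\le38\ell_j,\qquad 2x^\top\nabla W(x)\ge(\mu+\tfrac12)\|x\|^2.$$

*Proof.* If the term of a pair in (8) is at least $\theta\|v\|^2$, then (7) gives $\theta\|v\|^2+\|v-k\|^2\le(1-\varepsilon)\|k\|^2$. This implies
$$\tfrac\varepsilon2\|k\|\le\|v\|\le2\|k\|,\qquad v^\top(k-v)\ge-5\varepsilon\|v\|^2.\tag{9}$$
So $g(0)=0$, and by (4), near any point only the compact family of pairs of a single level matters. Call a pair *active* at $v$ if its term attains the maximum in (8).

The function $g+\frac12\|\cdot\|^2$ is convex. Hence the minimization in (8) is strongly convex and has a unique minimizer $v$. By the formula for the subdifferential of a maximum,
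$$\xi:=3(x-v)=\lambda\theta v+(1-\lambda)(\bar k-v),\tag{10}$$
where $\lambda\in[0,1]$ and $\bar k$ is a convex combination of active points $k$. If no pair is active, take $\lambda=1$ and $\bar k=0$.

(i) The function $\frac32\|x\|^2-W(x)$ is a supremum of affine functions. Moreover,
$$W(x)+\tfrac34\|x\|^2=\min_v\big(g(v)+\tfrac12\|v\|^2+\|\tfrac32x-v\|^2\big)$$
is a partial minimum of a jointly convex function. The bounds on $W$ follow from $g\ge\frac\theta2\|\cdot\|^2$ and $g(0)=0$. Thus $W$ is differentiable, and $\nabla W(x)=\xi$.

(ii) If no pair is active, (10) gives $\xi=\beta x$. Suppose a pair of level $j$ is active. Since $\|\xi\|\le3\|x\|$, we have $\|x\|\ge\frac12\|v\|\ge\frac\varepsilon4\|k\|\ge4\rho_j$. Also, $x$ is a convex combination of $(1+\frac\theta3)v$ and $\frac13(2v+\bar k)$, so $\|x\|\le4\sqrt{S_j}$.

(iii) Since $v=x-\xi/3$, for every $p\in[-1,1]$ we have
$$\xi=J(p)\,x+\tfrac3{3+p}(\xi-pv).\tag{11}$$
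Take $p=\lambda\theta-(1-\lambda)$ and $\mu=J(p)$. Then $\xi-pv=(1-\lambda)\bar k$. By the proof of (ii), active pairs have level at most $j$, so $|\bar k_1|\le25\ell_j$. This gives the first inequality.

Next take $q=\lambda\theta-5\varepsilon(1-\lambda)$ and $w=\xi-qv$. By (9), $v^\top w\ge0$, so $x^\top w=(1+\frac q3)v^\top w+\frac13\|w\|^2\ge0$. Now (11), with $q$ in place of $p$, gives $x^\top\xi\ge J(q)\|x\|^2$. On $[-1,1]$ the function $J$ is concave and $J'\ge\frac9{16}$. Therefore
$$2J(q)-J(p)\ge\lambda\beta+(1-\lambda)\Big(J(-5\varepsilon)+\tfrac9{16}(1-5\varepsilon)\Big)\ge\tfrac12.\qquad∎$$

The valleys of level $j$ are $\mathcal T_j$ and $-\mathcal T_j$, where
$$\mathcal T_j=\Big\{x\ \Big|\ |x_1|\le\varepsilon\ell^6,\ \ \max_{i\ge2}|x_i-\Gamma_j(s)_i|\le24\ell\ \text{ for some }s\in[\ell^{12},S_j]\Big\}.$$

**Lemma 4.2.** *On $\pm\mathcal T_j$ we have*
$$\partial_1W(x)=-\tfrac32\operatorname{sgn}(x_1)\,(|x_1|-25\ell)_+,\qquad|\partial_iW(x)|\le C\ell^{-1/2}\quad(i\ge2).$$

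*Proof.* As $W$ is even, it suffices to take $x\in\mathcal T_j$, with parameter $s$. Let $\mathcal B$ be the box of all $v$ with $|v_1|\le2\varepsilon\ell^6$ and $(0,v')\in Q_j(s)$. For $v\in\mathcal B$, the nearest point of $Q_j(s)$ and (7) give
$$2g(v)\ge(1-2\varepsilon)s-(|v_1|-25\ell)_+^2\ge(1-3\varepsilon)s>\theta(1+3\varepsilon)s\ge\theta\|v\|^2.$$
So some pair $(k,t)$ is active at $v$, and by (9) it has level $j$. Since $|v_1-k_1|\ge(|v_1|-25\ell)_+$, activity implies
$$\|v'-k'\|^2\le(1-2\varepsilon)(t-s).\tag{12}$$
If $k\in-Q_j(t)$, then (6) gives $\|v'-k'\|\ge\sqrt{(1-\varepsilon)t}-C\ell$. This contradicts (12) because $t\ge\ell^{12}$. Hence $k\in Q_j(t)$.

Put $R=\|\Gamma_j(t)-\Gamma_j(s)\|$. By (5) and (12), $R-C\ell\le\sqrt{1-2\varepsilon}\,R$. Thus $R\le C\ell$ and $0\le t-s\le C\ell^2\le\ell^3$. The last two coordinates of $\Gamma_j$ then give $R\ge\frac12\ell^2(t-s)$, so in fact $t-s\le C/\ell$.

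Consequently $g(v)=g_0(v')-\frac12(|v_1|-25\ell)_+^2$ on $\mathcal B$, where $g_0$ has oscillation at most $C/\ell$. The minimizer in (8) over $\mathcal B$ therefore satisfies
$$v_1=x_1+\tfrac12\operatorname{sgn}(x_1)(|x_1|-25\ell)_+,\qquad\|v'-x'\|\le C\ell^{-1/2}.$$
It is interior to $\mathcal B$, so by convexity it is the global minimizer. The claim follows from $\nabla W(x)=3(x-v)$. ∎

### 4.2. Opposite motions under a common force

The next lemma shows that one force can move two particles by one period in opposite directions, if they sit in periodic potentials of different depth.

**Lemma 4.3.** *There are $\tau\ge1$, $\eta_0,\eta\in(0,1)$ and a step function $\varphi:[0,\tau]\to[-100,100]$ with the following property. Let $\chi\in\{1,2\}$, $\iota\in\{-1,0,1\}$, and let $\omega$ be continuous with $\omega(0)=0$ and $|\omega|\le\eta$. Suppose that $|\vartheta(0)|\le\eta_0$ and*
$$\vartheta(t)=\vartheta(0)+\int_0^t\big(\iota\varphi(s)-\chi\sin\vartheta(s)\big)\,ds+\omega(t).$$
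*Then $|\vartheta|\le16$ on $[0,\tau]$. Moreover, $\vartheta(\tau)$ is within $\eta_0$ of $2\pi\iota$ if $\chi=1$, and within $\eta_0$ of $-2\pi\iota$ if $\chi=2$.*

*Proof.* First let $\iota=1$, $\omega=0$ and $\vartheta(0)=0$. Set $\varphi=\frac32$ until the solution with $\chi=1$ reaches $4\pi$. Meanwhile the solution with $\chi=2$ stays in $[0,\frac\pi2]$. Then set $\varphi=-100$ for a time $\pi/50$. This shifts both solutions by $-2\pi$, up to an error of at most $\pi/25$, so both are now within distance $2$ of their targets.

For small $\eta_0$, all solutions with $|\vartheta(0)|\le\eta_0$ have obeyed $|\vartheta|\le14$ so far, and are now within $\frac52<\pi$ of their targets. Set $\varphi=0$ until they, and the solutions for $\iota=0$, are within $\eta_0/2$ of their targets. This defines $\tau$. The case $\iota=-1$ follows by symmetry, and Grönwall's inequality provides $\eta$. ∎

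We put $\bar\zeta=10\bar\psi+1$ and $K=4\tau\bar\zeta/\eta$.

### 4.3. The potential energy

The sets $\pm\mathcal T_j$ lie in $\{\frac12\ell^6\le\|x\|\le2\sqrt{S_j}\}$, and by (6) they are at least $\ell^6$ apart. Mollifying indicator functions gives smooth $\chi_j:\mathbb R^n\to[0,2]$ which equal $1$ near $\mathcal T_j$, equal $2$ near $-\mathcal T_j$, vanish at distance more than $2\ell$ from these sets, and satisfy $\|\nabla\chi_j\|\le C/\ell$ and $\|\nabla^2\chi_j\|\le C/\ell^2$. Define
$$P(x)=K\sum_{j\ge1}\ell_j\,\chi_j(x)\sum_{i=1}^n\big(1-\cos(x_i/\ell_j)\big).$$
The supports of the $\chi_j$ are disjoint. Hence $P\ge0$, $\|\nabla P\|\le C$, $\|\nabla^2P\|\le C/\ell_1$, and $P=0$ for $\|x\|\le3\rho_1$.

Let $d=n+1$ and write the points of $\mathbb R^d$ as $(x,z)$. Set
$$G(w,z)=(1+w)\arctan\frac z{\sqrt{1+w}},\qquad\hat W(x,z)=1+W(x)+P(x)+\tfrac\beta2z^2+\ell_1^{-7}G(W(x),z).$$
Let $\tilde V$ be the convolution of $\hat W$ with an even mollifier supported in the ball of radius $1/\ell_1$. Our potential energy is $V=\tilde V-\frac a2\|\cdot\|^2$.

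**Lemma 4.4.** *$V$ is smooth and satisfies (A1), $V\ge c\|\cdot\|^2$ and $V(0)\le2$. Moreover, $\nabla\hat W$ and $\nabla\tilde V$ are $4$-Lipschitz, and $\|\nabla\tilde V-\nabla\hat W\|\le4/\ell_1$.*

*Proof.* Differentiation gives $|G|\le2(1+w)$, $|G_w|\le2$ and
$$(1+w)|G_{ww}|+\sqrt{1+w}\,|G_{wz}|+|G_{zz}|\le C.$$
By Lemma 4.1(i), $\|\nabla W\|^2\le CW$, so $G(W(x),z)$ has a bounded weak Hessian. The Hessians of $\hat W$ and $\tilde V$ therefore have eigenvalues in $[-\frac32-C/\ell_1,\,3+C/\ell_1]$. By (3), those of $V$ lie in $[-L,L]$.

Furthermore, $\hat W\ge(1-2\ell_1^{-7})\frac\beta2\|\cdot\|^2$. This bound passes to $\tilde V$ by Jensen's inequality, and $\beta>a$. The remaining claims follow from $\hat W(0)=1$ and the radius of the mollifier. ∎

### 4.4. Reference signal and initial condition

Fix $j$. Sample $\Gamma_j$ at the parameters $\ell^{12}+i/\ell\le S_j$, $i=0,1,\dots$, and round the samples to the lattice $2\pi\ell\,\mathbb Z^n$. Consecutive samples are at most $2\ell$ apart, so their roundings differ by at most one lattice step in each coordinate. Join them by changing one coordinate at a time, and then retrace the whole path.

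This gives a closed nearest-neighbor walk $b_j^0,\dots,b_j^m=b_j^0$ with $m\le2n\ell S_j$. Each vertex has first coordinate zero and is within $6\ell$ of the curve $\Gamma_j$ in the maximum norm. We have $\|b_j^0\|\le\frac32\ell^6$, and some vertex has norm at least $\frac12\sqrt{S_j}$.

Divide time into *slots* of length $h=\tau\ell/K$. For $0\le i<m$ and $t\in[ih,(i+1)h)$, put
$$b_j(t)=b_j^i,\qquad f_j(t)=K\varphi\big(K(t-ih)/\ell\big)\,\frac{b_j^{i+1}-b_j^i}{2\pi\ell}.$$
For $t\ge t_j:=mh$, put $b_j(t)=0$ and $f_j(t)=100K\mathbf e_1$. With $T_0=0$, (4) gives $T_{j-1}\le\ell^{2/3}\le t_j\le T_j/2$.

Let $f=f_j$ on $[T_{j-1},T_j)$, and define
$$y_{\rm ref}=(\bar y,0),\qquad\dot{\bar y}=-\beta\bar y+f,\quad\bar y(0)=0.\tag{13}$$
Then $\|y_{\rm ref}\|_\infty+\|\dot y_{\rm ref}\|_\infty\le C$.

Finally, for each $j$ let $Z$ take each of the two values $\pm(b_j^0,0)$ with probability $\ell_j^{-13}$, and let $Z=0$ otherwise. Then $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le C/\ell_1$.

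## 5. Solutions of an auxiliary Langevin equation

A controller can exploit the width of the funnel. We absorb this freedom into a perturbation and study, in $\mathbb R^n$,
$$dY_t=\big(-\gamma_t\nabla W(Y_t)-\nabla P(Y_t)+f(t)+\zeta_t\big)\,dt+\sqrt2\,dB_t.\tag{14}$$
Here $Y_0$ is deterministic, and $\gamma,\zeta$ are arbitrary progressively measurable processes with $\frac12\le\gamma_t\le2$ and $\|\zeta_t\|\le\bar\zeta$. Let $\sigma_j=\inf\{t\ge0\mid\|Y_t\|\le\rho_j/2\}$, so that $\sigma_{j+1}\le\sigma_j$.

The first lemma shows that mass starting near the origin never accumulates in the valleys. They are unstable in the direction $\mathbf e_1$, and noise empties them much faster than it fills them.

**Lemma 5.1.** *For all $j\ge1$ and $t\ge0$,*
$$\mathbb P\big(\sigma_j\le t,\ \|Y_t\|\ge\rho_j\big)\le\exp(-\ell_j),\qquad\mathbb E\big[\|Y_t\|\,\mathbf 1_{\{\sigma_j\le t,\ \|Y_t\|\ge\rho_j\}}\big]\le1/\ell_j.$$

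*Proof.* The second bound follows from the first, since $\sum_{i\ge j}\rho_{i+1}\exp(-\ell_i)\le1/\ell_j$. Fix $j$, and let $\mathcal L$ be the random, time-dependent generator of (14). Its drift is $-\gamma_t\nabla W$ plus a vector of norm at most $C$.

*Step 1: A Lyapunov function for $\|x\|\ge\rho_j$.* Put
$$U(x)=\tfrac12\log(x_1^2+\tfrac14)-\log(1+\|x\|^2),\qquad\nu=(x_1^2+\tfrac14)^{-1},\qquad s=\nu x_1.$$
Then $|s|\le1$, $sx_1=1-\nu/4$, and
$$\nabla U=s\mathbf e_1-\frac{2x}{1+\|x\|^2},\qquad\Delta U\ge\nu-2s^2-C\|x\|^{-2}.$$
For $\rho_j\le\|x\|\le\rho_{j+1}$, Lemma 4.1(iii) gives
$$-\nabla W^\top\nabla U\ge\mu+\tfrac12-\mu(1-\tfrac\nu4)-38\ell|s|-2\|x\|^{-2}\ge\tfrac12-\tfrac38\nu-38\ell|s|-2\|x\|^{-2}.$$
Multiply by $\gamma_t$ and add the other terms of $\mathcal LU$. The term $\nu$ in $\Delta U$ absorbs $-\frac38\gamma_t\nu$, and $|s|\le\|\nabla U\|+2/\|x\|$. Hence
$$\mathcal LU\ge\tfrac14-C\ell|s|-C/\|x\|\ge\tfrac15-C\ell\|\nabla U\|.$$
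Let $N=\ell^3$ and $\Phi=\exp(NU)$, so that $0<\Phi\le(1+\|x\|^2)^{-N/2}$ everywhere. On the same annulus,
$$\mathcal L\Phi=N\Phi\,\big(\mathcal LU+N\|\nabla U\|^2\big)\ge\tfrac N6\Phi,\qquad\Phi\ge\ell_{j+1}^{-12N}=\exp(-24\ell^{7/2})=:\kappa.$$
For $\|x\|\ge\rho_{j+1}$ we have $|\mathcal L\Phi|\le CN^2\|x\|^{1-N}\le1$. So $H_1=2-\Phi$ takes values in $[1,2]$ and satisfies
$$\mathcal LH_1+\kappa H_1\le3\cdot\mathbf 1_{\{\|x\|\ge\rho_{j+1}\}}\qquad\text{for }\|x\|\ge\rho_j.\tag{15}$$

*Step 2: A Lyapunov function for $\|x\|\le2\rho_j$.* Let $M=\ell^4$ and $H_2=(\|x\|/\rho_j)^M$. For $\rho_j/2\le\|x\|\le2\rho_j$, Lemma 4.1(ii) gives
$$\mathcal LH_2\le MH_2\Big(-\tfrac\beta2+\frac C{\|x\|}+\frac{M+n}{\|x\|^2}\Big)\le-H_2.$$
For $\|x\|\le\rho_j/2$ we only use that the drift has norm at most $C\rho_j$. Together these estimates give
$$\mathcal LH_2+\kappa H_2\le CM^22^{-M}\qquad\text{for }\|x\|\le2\rho_j.\tag{16}$$

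*Step 3: Downward induction.* Let $H=\min\{H_1,H_2\}$. Then $H\ge1$ for $\|x\|\ge\rho_j$, and $H\le2^{-M}$ for $\|x\|\le\rho_j/2$. Where $H=H_1$, inequality (15) applies, and where $H=H_2$, inequality (16) applies. In the Itô–Tanaka formula for a minimum, the local time term is non-positive.

Fix $T<\infty$ and put $\pi_j=\sup_{t\le T}\mathbb P(\sigma_j\le t,\ \|Y_t\|\ge\rho_j)$. Apply the formula to $\exp(\kappa t)H(Y_t)$ from time $\sigma_j$ onward, and take expectations. This gives
$$\pi_j\le\sup_{t\le T}\mathbb E\big[H(Y_t)\mathbf 1_{\{\sigma_j\le t\}}\big]\le2^{-M}+\kappa^{-1}\big(CM^22^{-M}+3\pi_{j+1}\big).$$
Since $\ell_{j+1}\ge M=\ell^4$, the bound $\pi_{j+1}\le\exp(-\ell_{j+1})$ implies $\pi_j\le\exp(-\ell_j)$. By Grönwall's inequality, $\sup_{t\le T}\|Y_t\|$ has Gaussian tails, so the bound holds for all large $j$. It therefore holds for all $j$, and $T$ was arbitrary. ∎

The second lemma shows that mass placed at the foot of a valley follows the walk and then falls back.

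**Lemma 5.2.** *If $Y_0=\pm b_j^0$, then $\mathbb E\|Y_t\mp b_j(t)\|\le C\ell_j^6$ for all $t\ge0$.*

*Proof.* Let $\mathcal G$ be the event that $\sqrt2\|B_t-B_s\|\le\eta\ell/2$ for all $s,t\le T_j$ with $|t-s|\le h$. The reflection principle and a union bound give $\mathbb P(\mathcal G^c)\le CT_j\exp(-c\ell)$. Steps 1–3 are pathwise on $\mathcal G$.

*Step 1: The walk.* Consider a slot starting at $t_0<t_j$. Suppose that $Y_{t_0}$ is within $\eta_0\ell$ of $\pm b_j(t_0)$ in the maximum norm. As long as this distance stays below $17\ell$, the path lies in $\pm\mathcal T_j$, and Lemma 4.2 gives $\|\nabla W(Y_t)\|\le C\ell^{-1/2}$.

Each coordinate of $(Y_{t_0+\ell t/K}\mp b_j(t_0))/\ell$ then solves the equation of Lemma 4.3, with $\chi=1$ for the upper sign and $\chi=2$ for the lower sign. The perturbation $\omega$ collects $\zeta$, $\gamma\nabla W$, $f-f_j$ and the noise. Since $f=f_j$ on $[T_{j-1},T_j)$,
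$$|\omega|\le\frac\tau K\big(\bar\zeta+C\ell^{-1/2}\big)+\frac{200K\,T_{j-1}}\ell+\frac\eta2\le\eta.$$
Apply Lemma 4.3 with $\omega$ stopped when the distance reaches $17\ell$. It shows that the distance stays at most $16\ell$, so no stopping occurs. It also shows that the slot ends within $\eta_0\ell$ of $\pm$ the next vertex. By induction, $\|Y_t\mp b_j(t)\|\le C\ell$ for $t<t_j$, and $Y_{t_j}$ is within $\eta_0\ell$ of $\pm b_j^0$ in the maximum norm.

*Step 2: Leaving the valley.* On $[t_j,T_j)$ we have $f=100K\mathbf e_1$. As long as $|(Y_t)_1|\le\varepsilon\ell^6$, the argument of Step 1 with $\iota=0$ keeps all other coordinates within $16\ell$ of those of $\pm b_j^0$.

While also $(Y_t)_1\ge-25\ell$, Lemma 4.2 gives $\partial_1W\le0$, so the first coordinate has drift at least $97K$. On $\mathcal G$, the noise accumulated since $t_j$ is at most $\ell+K(t-t_j)$. Hence $(Y_t)_1\ge-2\ell+96K(t-t_j)$ until the first time $t'$ with $(Y_{t'})_1=\varepsilon\ell^6$. In particular $t'\le t_j+\ell^6$, and $\|Y_t\|\le2\ell^6$ on $[t_j,t']$.

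*Step 3: The fall.* Let $x(t)$ solve $\dot x=-\gamma_t\nabla W(x)$ with $x(t')=Y_{t'}$. Put $\Theta=x_1/\|x\|^2$, so that $\Theta(t')\ge\varepsilon/(4\ell^6)$. While $\Theta\ge\varepsilon/(4\ell^6)$ and $\|x\|\ge\rho_j/4$, we have $x_1\ge c\ell^6$ and $\|x\|\le1/\Theta\le C\ell^6$. Lemma 4.1(iii) then gives
$$\tfrac d{dt}\log\Theta\ge\gamma_t\big(\tfrac12-38\ell/x_1\big)\ge\tfrac15.$$
Since $\Theta\le1/\|x\|$, the solution reaches $\|x\|=\rho_j/4$ within time $C$. During this time $\|Y_t-x(t)\|\le C\ell$ by Grönwall's inequality. Hence there is $t''\le T_j$ with $\sigma_j\le t''$ and $\|Y_t\|\le C\ell^6$ on $[t_j,t'']$.

*Step 4: Expectations.* On $\mathcal G$, at any time $t$, either $\|Y_t\mp b_j(t)\|\le C\ell^6$, or $\sigma_j\le t$ and $b_j(t)=0$. By Lemma 5.1 the second case contributes at most $\rho_j+1$ to the expectation. Since $\sigma_{j+1}=0$, the same lemma bounds the contribution of $\mathcal G^c$ by $2\rho_{j+1}\mathbb P(\mathcal G^c)+1$, which is at most $2$ by (4). ∎

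## 6. Infeasibility of tracking with bounded input

We can now state and prove the main result.

**Theorem 6.1.** *Let $0<a<L/3$ and $\psi\in\Psi$. There exist*

- *a dimension $d$, depending only on $a/L$,*
- *a potential $V\in C^\infty(\mathbb R^d)$ satisfying (A1) and $V\ge c\|\cdot\|^2$ for some $c>0$,*
- *a reference $y_{\rm ref}\in W^{1,\infty}$ and an admissible $Z$ with $\mathbb EZ=y_{\rm ref}(0)$,*
- *and times $T_j\to\infty$,*

*such that, for system (1) with $A=aI$, every input which tracks on $[0,T_j]$ satisfies*
$$\|u\|_{L^\infty(0,T_j)}\ge\frac{\sqrt{T_j}}{(\log T_j)^{44}}.\tag{17}$$
*In particular no bounded input tracks on $[0,\infty)$, and the controller (2) fails for every $\alpha>0$.*

*Proof.* Take the data of Section 4 and let $u$ track on $[0,T_j]$. Superscripts $x$ and $z$ denote the components in $\mathbb R^n\times\mathbb R$.

*Step 1: We reduce (1) to (14).* Define $\delta$ by
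$$\dot\delta=-\beta\delta+au^x-f,\qquad\delta(0)=0.$$
Let $t^*\le T_j$ be maximal with $\|\delta\|\le2\bar\psi$ on $[0,t^*]$. This time is deterministic. On $[0,t^*]$ the process $Y=X^x-\delta$ solves (14) with
$$\gamma_t=1+\ell_1^{-7}G_w(W(Y_t),X^z_t),\qquad\zeta_t=\nabla_x\hat W(Y_t,X^z_t)-\nabla_x\tilde V(X_t)+\beta\delta(t).$$
We have $\gamma_t\in[\frac12,2]$, and Lemma 4.4 gives $\|\zeta_t\|\le5\|\delta(t)\|+4/\ell_1\le\bar\zeta$. Continue $Y$ beyond $t^*$ with $\gamma=1$ and $\zeta=0$. Lemmas 5.1 and 5.2 then apply conditionally on each value of $Z$.

*Step 2: We show that $t^*=T_j$.* Put $D_t=\nabla_x\tilde V(X_t)-\beta X_t^x$. From (1) and (13),
$$\tfrac d{dt}(e^x-\delta)=-\beta(e^x-\delta)-\mathbb ED_t,\qquad(e^x-\delta)(0)=0.\tag{18}$$
Let $t\le t^*$. If $\|Y_t\|<\rho_1$, then $\|X^x_t\|\le2\rho_1$, where $\nabla W(x)=\beta x$ and $\nabla P=0$. In that case $\|D_t\|\le C\ell_1^{-7}\rho_1+4/\ell_1\le C/\ell_1$. Otherwise $\|D_t\|\le C\|Y_t\|$. So Lemma 5.1 yields
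$$\mathbb E\big[\|D_t\|\ \big|\ Z=0\big]\le C/\ell_1.$$
For any level $i$, Lemma 4.2 and $\nabla W(0)=0$ give $\|\nabla W(\pm b_i(t))\|\le1$. Hence $\|\nabla_x\tilde V(\pm b_i(t),z)\|\le C$ for all $z$. By the Lipschitz property and Lemma 5.2,
$$\mathbb E\big[\|D_t\pm\beta b_i(t)\|\ \big|\ Z=\pm(b_i^0,0)\big]\le C\ell_i^6.$$
The two signs have the same probability, so the terms $\beta b_i(t)$ cancel in $\mathbb ED_t$. Thus
$$\|\mathbb ED_t\|\le C/\ell_1+C\sum_{i\ge1}\ell_i^{-7}\le\tfrac12\beta\bar\psi.$$
By (18) and $\|e\|\le\bar\psi$, we obtain $\|\delta\|\le\frac32\bar\psi$ on $[0,t^*]$. By continuity, $t^*=T_j$.

*Step 3: We show that the law spreads out.* There is a slot in $[0,T_j]$, of length at least $1$, on which $\|b_j\|\ge\frac12\sqrt{S_j}$. Let $\hat t$ be its right endpoint. Lemma 5.2 gives
$$\mathbb E\|X_s^x\|\ge2\ell_j^{-13}\big(\tfrac12\sqrt{S_j}-C\ell_j^6\big)\ge\tfrac12\ell_j^{-13}\sqrt{S_j}\qquad\text{for }s\in[\hat t-1,\hat t).\tag{19}$$

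*Step 4: We bound the input from below.* Put $\bar u=1+\|u\|_{L^\infty(0,T_j)}$. We have
$$G_z(w,z)=\frac{\sqrt{1+w}}{1+z^2/(1+w)}\ge\Big(\sqrt{1+w}-\tfrac12|z|\Big)_+.$$
Since $W(x)\ge\frac14\|x\|^2$, it follows that
$$G_z(W(x),z)\ge\tfrac12\big(\|x\|-|z|\big)_+.\tag{20}$$
Define
$$I_t=\ell_1^{-7}\int_0^t\exp(-\beta(t-s))\,G_z(W(X^x_s),X^z_s)\,ds\ge0.$$
By Lemma 4.4, the sum $X^z+I$ starts at zero and solves
$$d(X^z_t+I_t)=\big(-\beta(X^z_t+I_t)+au^z(t)+r_t\big)\,dt+\sqrt2\,dB_t^z,\qquad|r_t|\le4/\ell_1.$$
Hence $\mathbb E|X_t^z+I_t|\le C\bar u$ for $t\le T_j$. Tracking gives $|\mathbb EX^z_t|\le\bar\psi$, so $\mathbb EI_t\le C\bar u$. As $I_t\ge0$, we also get $\mathbb E|X_t^z|\le C\bar u$. Now (19) and (20) yield
$$C\bar u\ge\mathbb EI_{\hat t}\ge c\,\ell_1^{-7}\big(\tfrac12\ell_j^{-13}\sqrt{S_j}-C\bar u\big).$$
Using $\ell_1\le\ell_j\le(\log T_j)^2$ and $S_j=\ell_j^{-3}T_j$, we conclude that
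$$\bar u\ge c\,\ell_j^{-43/2}\sqrt{T_j}\ge c\,\frac{\sqrt{T_j}}{(\log T_j)^{43}}.$$
For large $\ell_1$, one more logarithmic factor absorbs all constants, including those from the rescaling in (3). This proves (17). ∎

On finite horizons the obstruction persists under all the standing assumptions of [4].

**Corollary 6.2.** *Let $0<a<L/3$, $A=aI$ and $\psi\in\Psi$. There are a dimension $d$ and constants $C,c_1,c_3,c_4>0$ with the following property. For every sufficiently large $T$ there exist*

- *a smooth $V$ with $V(0)\le2$ which satisfies (A1)–(A3) with $c_2=T$,*
- *a reference with $\|y_{\rm ref}\|_\infty+\|\dot y_{\rm ref}\|_\infty\le C$,*
- *and a bounded admissible $Z$ with $\mathbb E\|Z\|^2\le1$ and $\mathbb EZ=y_{\rm ref}(0)$,*

*such that every input tracking on $[0,T]$ satisfies $\|u\|_{L^\infty(0,T)}\ge\sqrt T/(\log T)^{44}$.*

*Proof.* Choose $\ell_1$ so that $T_1$ is the rescaled horizon, and omit the levels $j\ge2$ from $g$, $P$ and $Z$. Lemmas 4.1, 4.4 and 5.1 remain valid, as do Lemmas 4.2 and 5.2 for $j=1$. Hence (17) holds for $j=1$.

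It remains to check (A2). Lemmas 4.1(ii) and 4.4 give
$$\|\nabla_x\tilde V\|\ge\tfrac\beta2\|x\|-C\sqrt{S_1},\qquad|\partial_z\tilde V|\ge\beta|z|-C\|x\|-C.$$
Thus $\tilde V\le C(1+\|x\|^2+z^2)\le C(\|\nabla\tilde V\|^2+S_1)$. Since $\Delta\tilde V\le4d$, (A2) holds with a fixed $c_1$ and any $c_2\ge CS_1$. By (4), $c_2=T$ is allowed. ∎

**Remark 6.3.** The hypotheses of the main theorem of [4] require $a\alpha\|\psi\|_\infty>2(c_4+c_2c_3/c_1)$. With $c_4=L/(2c_3)$ and the best $c_3$, the right-hand side equals $2\sqrt{2Lc_2/c_1}$. Corollary 6.2 shows that for $a<L/3$ no controller can avoid the order $\sqrt{c_2}$ in the worst case, apart from logarithmic factors.

**Remark 6.4.** The input $Au=\dot y_{\rm ref}+\mathbb E\nabla\tilde V(X_t)$ achieves $y=y_{\rm ref}$. In Theorem 6.1 the signal $\mathbb E\nabla\tilde V(X_t)$ is therefore unbounded although $y$ and $\dot y$ are bounded. So the internal dynamics lack the bounded-input, bounded-output property assumed in [1, 2]. Likewise, the uniform bound on the Lagrange multiplier in [5, 6] does not extend, in high dimension, to all potentials of quadratic growth with bounded Hessian.

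**Remark 6.5.** Polynomial tails of $Z$ are not essential. If the probabilities $\ell_j^{-13}$ are replaced by $\exp(-\ell_j^{1/4})$, then all moments of $Z$ are finite, and the same proof gives the lower bound $T_j^{1/2-o(1)}$.

## 7. Conclusion

For a sufficiently large gain, all hypotheses of the theorem of Berger and Nüske other than (A1) and $\|e(0)\|<\psi(0)$ can be replaced by the single condition $\lambda_{\min}(A)>L/3$. We have shown that no smaller constant works in all dimensions, whichever controller is used. At this stiffness, the worst-case growth exponent of the input jumps from $0$ to $1/2$.

Three questions remain open: the borderline case $a=L/3$, the threshold in a fixed low dimension, and whether a single potential satisfying (A2) can defeat all bounded inputs on the infinite horizon.

## References

[1] A. Ilchmann, E. P. Ryan, C. J. Sangwin, Tracking with prescribed transient behaviour, *ESAIM Control Optim. Calc. Var.* 7 (2002).

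[2] T. Berger, A. Ilchmann, E. P. Ryan, Funnel control of nonlinear systems, *Math. Control Signals Systems* 33 (2021).

[3] T. Berger, Funnel control of the Fokker–Planck equation for a multi-dimensional Ornstein–Uhlenbeck process, *SIAM J. Control Optim.* 59 (2021).

[4] T. Berger, F. Nüske, Funnel control for Langevin dynamics, arXiv:2211.07232.

[5] M. Herrmann, B. Niethammer, J. J. L. Velázquez, Rate-independent dynamics and Kramers-type phase transitions in nonlocal Fokker–Planck equations with dynamical control, *Arch. Ration. Mech. Anal.* 214 (2014).

[6] S. Eberle, B. Niethammer, A. Schlichting, Gradient flow formulation and longtime behaviour of a constrained Fokker–Planck equation, *Nonlinear Anal.* 158 (2017).

[7] M. A. Aboubacrine Assadek, A constrained Wasserstein gradient flow for mean-field Langevin dynamics, arXiv:2610.06343.

[8] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935).

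[9] A. Norton, Functions not constant on fractal quasi-arcs of critical points, *Proc. Amer. Math. Soc.* 106 (1989).

[10] J.-P. Kahane, Hélices et quasi-hélices, in: *Mathematical Analysis and Applications, Part B*, Academic Press, 1981.

[11] L.-A. Gottlieb, R. Krauthgamer, A nonlinear approach to dimension reduction, arXiv:0907.5477.

[12] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* 55 (1986).

[13] P. Reimann, Brownian motors: noisy transport far from equilibrium, *Phys. Rep.* 361 (2002).

[14] A. B. Taylor, J. M. Hendrickx, F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, *SIAM J. Optim.* 27 (2017).
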